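\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\nn}{\mathbf n}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\overline D}
\newcommand{\re}{\operatorname{Re}}

\title{Leading Error and Lattice Resonance of a Mirror-Reflection Scheme for Hamilton--Jacobi--Bellman Equations with Oblique Robin Boundary Conditions}
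\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation scheme of Xu and Yue mirrors Rademacher branches at the boundary and takes twice the overshoot as local time. We ask whether its error has a leading term, as Richardson extrapolation requires. The answer depends on the arithmetic of the normal step. We work on a smooth domain, with an uncontrolled oblique Robin condition, a $C^4$ solution, and possibly degenerate diffusion. The error is then $O(\dt+h^2/\dt)$. Suppose also that $h=o(\dt)$ and that the optimal control is unique and gives Lipschitz coefficients. We prove that the error divided by $\dt$ agrees asymptotically with the solution of an explicit linear problem, up to a local-time integral weighted by the squared lattice span of the normal step. The constants in this bound are attained. The integral vanishes under suitable curvature or drift conditions, and always vanishes if the branches are given two lengths in the ratio $\sqrt2$.

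For a class of resonant problems on an interval, with unit diffusion and zero optimal drift, we determine the leading error completely. It depends on the additional phase variable $x/\sqrt{\dt}$ modulo $1$, and it solves a Hamilton--Jacobi equation that is nonlinear in the phase derivative. If the drift is controlled and the cubic boundary defect does not vanish identically, no weak limit of the scaled error solves the linearized equation. This occurs even when the exact solution is constant.
\end{abstract}

\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; Robin boundary condition; mirror reflection; overshoot; error expansion; lattice resonance; viscosity solution.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 65M15, 65B05, 49L25, 60H35.

\section{Introduction}

For a stable scheme and a smooth solution, the leading error usually solves the linearized equation with the truncation error as its source. This principle goes back to Strang~\cite{Strang} for nonlinear difference schemes and to Talay and Tubaro~\cite{TT} for weak approximation of diffusions. It underlies Richardson extrapolation. It is particularly useful for Hamilton--Jacobi--Bellman (HJB) equations, where the monotone schemes covered by the theory of~\cite{BS} tend to have low order.

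At a reflecting boundary the truncation error also depends on how far a step overshoots. Bossy, Gobet, and Talay~\cite{BGT} proved weak order one for the mirrored Euler scheme with Gaussian increments. Leimkuhler, Sharma, and Tretyakov~\cite{LST} proved the same order for Rademacher increments and linear, uniformly parabolic Robin problems. They also gave a second-order method with adaptive steps near the boundary. For degenerate HJB equations, Calzola, Carlini, Dupuis, and Silva~\cite{CCDS} constructed a convergent semi-Lagrangian scheme with oblique reflection. Xu and Yue~\cite{XY} combined Rademacher branches, mirror reflection, and exponential Robin weights in a positivity-preserving grid scheme. They proved the bound $O(\dt^{1/2}+h^2/\dt)$ for $C^3$ solutions and observed orders close to one when $\dt\asymp h$.

The coefficient of the error is known in some related settings. Gobet and Menozzi~\cite{GM} obtained it for stopped diffusions from the law of a Gaussian overshoot. For binomial trees with nonsmooth payoffs, Walsh~\cite{Walsh} and Diener and Diener~\cite{DD} found coefficients that oscillate with the position of the singularity in the tree. Averaging over the collision time explains a gain of order for confined Langevin integrators~\cite{LST2}. A distinction between rational and irrational normals is familiar from boundary homogenization~\cite{GVM,CK}. To our knowledge, the leading error of a mirrored Rademacher scheme has not been identified.

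This paper asks whether the scheme of~\cite{XY} satisfies
\begin{equation}\label{eq:expansion}
\max_{n,i}\bigl|U_i^n-u(t_n,x_i)-\dt\,w(t_n,x_i)\bigr|=o(\dt)
\end{equation}
for some continuous $w$. A branch with local-time increment $D$ commits an error proportional to $D^3$, so the distribution of the overshoot matters. If the normal step takes values in a lattice, reflection preserves the distance to the boundary modulo that lattice, up to sign, and the overshoot need not average.

We assume throughout a smooth domain, an uncontrolled Robin condition, and a $C^4$ solution. Items (ii)--(iv) below also require $h=o(\dt)$ and a unique optimal control with Lipschitz optimal coefficients.
\begin{enumerate}[label=(\roman*)]
\item \textbf{First order in time.} The error is $O(\dt+h^2/\dt)$ (Theorem~\ref{thm:first}). This preliminary step carries the order found in~\cite{LST} over to the controlled, degenerate, fully discrete setting.
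\item \textbf{The leading term, up to a sharp lattice defect.} The upper and lower limits of $(U-u)/\dt$ differ from an explicit $w$ by at most a boundary integral weighted by the squared span of the normal step (Theorem~\ref{thm:main}). Both constants are attained.
\item \textbf{Three mechanisms that remove the defect.} Expansion~\eqref{eq:expansion} holds for constant invertible diffusion, smooth optimal coefficients, and almost everywhere nonzero boundary curvature in dimension at least two. It holds for one smooth uncontrolled noise field if the Stratonovich drift is transversal to the boundary. It holds with no further condition for a positive variant with two branch lengths (Corollary~\ref{cor:cases}).
\item \textbf{A nonlinear error equation at resonance.} On an interval with unit diffusion, zero optimal drift, and quadratic control cost, the scaled error is described by a Hamilton--Jacobi equation with one extra variable (Theorem~\ref{thm:phase}). Unless the cubic boundary defect vanishes, linearization fails, even for weak limits (Corollary~\ref{cor:failure}).
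\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:properties} studies the error equation. The two limit theorems are proved in Sections~\ref{sec:linear} and~\ref{sec:phase}. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting and basic assumptions}

Let $\cO\subset\R^N$ be a bounded domain with outward normal $\nn$, and put $\Sigma=[0,T]\times\partial\cO$. For $a$ in a compact set $A$, write
\[
\cP^av=v_t+\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2v)+\mu\cdot\nabla v-rv,
\qquad \cB v=\gamma\cdot\nabla v+kv .
\]
Here $\sigma\in\R^{N\times m}$ with $m\le N$, and $\sigma,\mu,r,f$ depend on $(t,x,a)$. We consider
\begin{equation}\label{eq:HJB}
\min_{a\in A}\{\cP^au+f\}=0\ \text{ in }[0,T)\times\cO,\qquad
\cB u=g\ \text{ on }\Sigma,\qquad u(T,\cdot)=\Psi .
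\end{equation}
The \emph{gap} of a control is $\Gamma(t,x,a)=\cP^au+f\ge0$. The assumptions are as follows.
\begin{enumerate}
\item\label{A1} The boundary $\partial\cO$ and the functions $\gamma(x)$, $k(t,x)$, $g(t,x)$ are smooth, with $|\gamma|=1$, $\nu:=\nn\cdot\gamma>0$, and $k\ge0$. The functions $\sigma,\mu,r,f$ are continuous, $r\ge0$, and $\sigma,\mu$ are Lipschitz in $(t,x)$ uniformly in $a$.
\item\label{A2} Problem~\eqref{eq:HJB} has a classical solution $u$ of class $C^4$ on a neighbourhood of $[0,T]\times\overline\cO$.
\item\label{A3} For each $z\in[0,T]\times\overline\cO$, the function $\Gamma(z,\cdot)$ has a unique zero $a^*(z)$. The maps $\sigma(z,a^*(z))$ and $\mu(z,a^*(z))$ are Lipschitz.
\end{enumerate}
Assumption~\ref{A3} is automatic for linear problems. By compactness it makes $a^*$ continuous. A star on a coefficient or operator denotes evaluation at $a^*$.

We fix a smooth function $\rho$ that is positive in $\cO$ and equals the signed distance near $\partial\cO$. We write $\eps=\sqrt{\dt}$, where $\dt=T/N_T$, and $t_n=n\dt$.

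\subsection{The fully discrete scheme}

Let $\xi\in\R^m$ be a symmetric random vector with finitely many values and identity covariance. The scheme of~\cite{XY} corresponds to a Rademacher vector. From $(t,x)$ and $a$, form the trial point
\[
X=x+\eps^2\mu(t,x,a)+\eps\sigma(t,x,a)\xi .
\]
If $X\in\overline\cO$, set $\widetilde X=X$ and $D=0$. Otherwise the oblique projection $p\in\partial\cO$, the local-time increment $D>0$, and the mirror point $\widetilde X\in\cO$ are defined by
\[
X=p+\tfrac12D\gamma(p),\qquad \widetilde X=p-\tfrac12D\gamma(p).
\]
These are well defined for small $\eps$, and $D\le C\eps$~\cite[Section~2.4]{XY}. Inside an expectation, boundary quantities are evaluated at $(t,p)$. Put
\[
\bD=\E D,\qquad
\cT^a\phi(t,x)=\frac{\E[e^{-kD}\phi(t+\eps^2,\widetilde X)]}{1+r\eps^2}.
\]

Let $I_h$ be the $\mathbb P_1$ interpolant on the fitted, shape-regular meshes of~\cite{CCDS,XY}, and let $\ell\asymp h$. At a boundary node put $y_i=x_i-\ell\gamma(x_i)$. Starting from $U_i^{N_T}=\Psi(x_i)$, the scheme at $(t_n,x_i)$ is
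\begin{equation}\label{eq:scheme}
\begin{aligned}
U_i^n&=\min_{a\in A}\Bigl\{\cT^aI_hU+\frac{\E[De^{-kD/2}g]}{1+r\eps^2}+\eps^2f\Bigr\},&&x_i\in\cO,\\
(1+\ell k)U_i^n&=I_h[U^n](y_i)+\ell g,&&x_i\in\partial\cO .
\end{aligned}
\end{equation}
The weights of $I_h$ are nonnegative, sum to one, and involve only nodes within distance $Ch$. Locally, $|I_h\phi-\phi|\le Ch^2\|\phi\|_{C^{1,1}}$. Let $1_\partial$ be the indicator of the boundary nodes. By~\cite[Lemma~3.1]{XY}, there is $\vartheta>0$ such that, for small $h$,
\begin{equation}\label{eq:weight}
I_h[1_\partial](y_i)\le1-\vartheta .
\end{equation}
The boundary equations in~\eqref{eq:scheme} are therefore uniquely solvable.

\subsection{The linearized problem}

Put $\partial_0=\partial_t+\mu\cdot\nabla$ and $\partial_\xi=(\sigma\xi)\cdot\nabla$, with the coefficients frozen when these operators are composed. Define the volume defect and the cubic boundary defect by
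\begin{align*}
F&=\E\bigl[\tfrac12\partial_0^2u+\tfrac12\partial_0\partial_\xi^2u+\tfrac1{24}\partial_\xi^4u\bigr]-r\cP^au,\\
Q&=\nabla^3u[\gamma,\gamma,\gamma]+3k\nabla^2u[\gamma,\gamma]+3k^2\gamma\cdot\nabla u+k^3u .
\end{align*}
On $\Sigma$ let $s=(\sigma^*)^\top\nn$, and call $\eta=-s\cdot\xi$ the \emph{normal step}. Set
\begin{equation}\label{eq:G}
M=\frac{\E\eta^4}{2\,\E\eta^2},\qquad G=-\cB u_t-\frac{QM}{6\nu^2},
\end{equation}
with $M=0$ where $s=0$. Both functions are continuous. For Rademacher branches, $M=\frac32|s|^2-|s|^{-2}\sum_ls_l^4$.

\begin{proposition}[Boundary measure]\label{prop:linear}
Under Assumptions~\ref{A1}--\ref{A3}, for each $G'\in C(\Sigma)$ the problem
\begin{equation}\label{eq:linear}
-\cP^*v=F^*,\qquad \cB v=G',\qquad v(T,\cdot)=0
\end{equation}
satisfies comparison between bounded semicontinuous viscosity sub- and supersolutions. It has a unique continuous solution $w[G']$. There are finite positive measures $\Lambda_z$ on $\Sigma$ such that
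\[
w[G'](z)=w[0](z)+\int_\Sigma G'\,d\Lambda_z ,
\]
and the integral solves~\eqref{eq:linear} with $F^*$ replaced by zero.
\end{proposition}

\begin{proof}
The boundary condition is understood in the usual relaxed sense. Comparison is~\cite[Proposition~2.3]{XY}, which rests on~\cite{Barles}. By~\cite[Theorem~5.1]{XY}, the solution exists and is the uniform limit of the scheme applied to~\eqref{eq:linear}. That scheme is linear and positive in the data. The Riesz representation theorem gives $\Lambda_z$.
\end{proof}

The measure $\Lambda_z$ plays the role of expected discounted local time. From now on, $w:=w[G]$.

\subsection{Lattice span and overshoot moments}

We speak of the \emph{two-branch case} when $m=1$, $\xi=\pm1$, and $\sigma$ is smooth and independent of $a$. The Stratonovich drift is then $\mu_S=\mu^*-\frac12(\sigma\cdot\nabla)\sigma$.

\begin{definition}[Effective span]\label{def:span}
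For $z\in\Sigma$, let $\lambda_0(z)$ be the largest number $\lambda_0>0$ such that $\eta\in\lambda_0\Z$ almost surely. Set $\lambda_0(z)=0$ if $s=0$ or if there is no such number. The \emph{effective span} is
\[
\lambda(z)=\begin{cases}0,&\text{in the two-branch case, if }\nn\cdot\mu_S(z)\ne0,\\
\lambda_0(z),&\text{otherwise.}\end{cases}
\]
\end{definition}

We have $\lambda_0\le C|s|$, and the relation $s\cdot\xi\in\lambda_0\Z$ passes to limits with $\lambda_0>0$. Hence $\lambda_0$ and $\lambda$ are bounded and upper semicontinuous.

Let $B_2$ and $B_3$ be the $1$-periodic functions equal on $[0,1]$ to $\theta^2-\theta+\frac16$ and $\theta^3-\frac32\theta^2+\frac12\theta$. The function $B_2$ is even, with range $[-\frac1{12},\frac16]$. The function $B_3$ is odd and of class $C^{1,1}$. Direct calculation and their Fourier series give, for $0\le Y\le1$,
\begin{equation}\label{eq:Bernoulli}
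Y^3-\frac Y2=3YB_2(Y)-2B_3(Y)
=\sum_{j\ge1}\Bigl(\frac{3Y\cos2\pi jY}{\pi^2j^2}-\frac{3\sin2\pi jY}{\pi^3j^3}\Bigr).
\end{equation}
For all $Y\ge0$, the tail $j>J$ of the series is $O(Y/J)$. For $1\le Y\le1+C\eps$, the first equality holds with error $O(\eps Y)$.

\begin{lemma}[Overshoot moments]\label{lem:moments}
Fix $z\in\Sigma$ with $s\ne0$. Put $H_j(y)=\E(\eta-|y|)_+^j$ and
\[
H(y)=H_3(y)-\bigl(M+3\lambda_0^2B_2(y/\lambda_0)\bigr)H_1(y),
\]
omitting the $B_2$ term if $\lambda_0=0$. Then the Fourier transform $\widehat H$ vanishes on $\mathcal Z=\{\omega:\E\cos\omega\eta=1\}$.
\end{lemma}

\begin{proof}
If $\lambda_0=0$, then $\mathcal Z=\{0\}$. By symmetry, $\int H_1=\frac12\E\eta^2$ and $\int H_3=\frac14\E\eta^4$, so $\int H=0$.

Otherwise we rescale to $\lambda_0=1$, so that $\mathcal Z=2\pi\Z$. For an integer $q\ge1$ and $\theta\in[0,1]$, the nonzero values of $(q-|y|)_+$ on $\theta+\Z$ are the nonzero terms of the list $j+\frac12\pm(\theta-\frac12)$, $0\le j<q$. Summing gives
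\[
\sum_{y\in\theta+\Z}(q-|y|)_+=q^2,\qquad
\sum_{y\in\theta+\Z}(q-|y|)_+^3=\tfrac12q^4+3q^2B_2(\theta).
\]
Averaging over $q=\eta>0$ shows that the periodization of $H$ is zero. This is equivalent to the claim.
\end{proof}

\section{Properties of the error equation}\label{sec:properties}

Define the scaled error $e_i^n=(U_i^n-u(t_n,x_i))/\dt$. Its upper and lower half-relaxed limits, as $\dt,h\to0$ and $(t_n,x_i)\to z$, are denoted by $\overline e(z)$ and $\underline e(z)$. Put
\[
\cE^a[\Phi]=\cT^a\Phi-\Phi+\Gamma+\eps^2F-\E\Bigl[D\,\cB u_t+\frac{D^3Q}{24\eps^2}\Bigr].
\]

\subsection{Consistency}

\begin{proposition}[Error equation]\label{prop:consistency}
Under Assumptions~\ref{A1}--\ref{A2}, every smooth $\phi$ satisfies
\begin{equation}\label{eq:smooth}
\cT^a\phi-\phi=\eps^2\cP^a\phi-\E[D\,\cB\phi]+O\bigl(\eps(\eps^2+\bD)\bigr).
\end{equation}
At interior and boundary nodes, respectively,
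\begin{gather}
\min_{a\in A}\bigl\{\cE^a[I_he]+o(\eps^2+\bD)+O(h^2/\eps^2)\bigr\}=0,\label{eq:int}\\
(1+\ell k)e_i^n-I_h[e^n](y_i)=O(h^2/\eps^2).\label{eq:bdry}
\end{gather}
The remainders are uniform in the point and the control.
\end{proposition}

\begin{proof}
On an exiting branch,
\[
e^{-kD}\phi(t+\eps^2,\widetilde X)-\phi(t+\eps^2,X)=-D\,\cB\phi+O(\eps D).
\]
Taylor expansion of $\E\phi(t+\eps^2,X)$ then gives~\eqref{eq:smooth}.

For $u$ we expand to fourth order. The odd moments of $\xi$ vanish, so
\[
\frac{\E u(t+\eps^2,X)}{1+r\eps^2}+\eps^2f-u=\eps^2\Gamma+\eps^4F+o(\eps^4).
\]
On an exiting branch put $\psi(d)=e^{kd}u(t+\eps^2,p+d\gamma(p))$. The boundary condition gives $\psi'(0)=g+\eps^2\cB u_t+O(\eps^4)$, and $\psi'''(0)=Q+O(\eps^2)$. Therefore
\begin{align*}
&e^{-kD}u(t+\eps^2,\widetilde X)+De^{-kD/2}g-u(t+\eps^2,X)\\
&\qquad=e^{-kD/2}\bigl[Dg-\psi(D/2)+\psi(-D/2)\bigr]
=-\eps^2D\,\cB u_t-\tfrac1{24}D^3Q+O(\eps^3D).
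\end{align*}
Insert $U=u+\eps^2e$ in~\eqref{eq:scheme}, use $I_hu-u=O(h^2)$, and divide by $\eps^2$. This proves~\eqref{eq:int}. The residual of $u$ in the boundary equation is $O(h^2)$, which proves~\eqref{eq:bdry}.
\end{proof}

\subsection{Stability}

\begin{theorem}[First-order error bound]\label{thm:first}
Under Assumptions~\ref{A1}--\ref{A2}, if $\dt$ and $h^2/\dt$ are sufficiently small, then
\[
\max_{n,i}|U_i^n-u(t_n,x_i)|\le C\Bigl(\dt+\frac{h^2}{\dt}\Bigr).
\]
If $h=o(\dt)$, then $e$ is bounded and $\overline e=\underline e=0$ at $t=T$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Barrier.} For $\delta\in(0,1]$ let
\begin{equation}\label{eq:Theta}
\Theta_\delta=\frac{\delta e^{-\rho/\delta}}{\min\nu}+C_\delta(T-t).
\end{equation}
Then $\cB\Theta_\delta\ge1$. We choose $C_\delta$ so that $\cP^a\Theta_\delta\le-1$ for all $a$. For $\eps$ and $h/\eps$ small in terms of $\delta$, formula~\eqref{eq:smooth} and Taylor expansion give
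\[
\cT^aI_h\Theta_\delta\le\Theta_\delta-\tfrac12(\eps^2+\bD),\qquad
(1+\ell k)\Theta_\delta(t_n,x_i)-I_h\Theta_\delta(t_n,y_i)\ge\tfrac12\ell .
\]

\medskip\noindent\textbf{Step 2: Backward induction.} Put $K_1=K_0(1+h^2/\eps^4)$. If $K_0$ is large, independently of $\delta$, then~\eqref{eq:int} reads
\[
e_i^n=\min_a\{\cT^aI_he+\Gamma+R^a\},\qquad |R^a|\le\tfrac12K_1(\eps^2+\bD).
\]
Since $h^2/\eps^2\le h(1+h^2/\eps^4)$, the right side of~\eqref{eq:bdry} is also less than $\frac12K_1\ell$ in absolute value.

Assume $|e|\le K_1\Theta_\delta$ at level $n+1$. At an interior node of level $n$, a control with $\Gamma=0$ gives the upper bound, and $\Gamma\ge0$ gives the lower bound. At boundary nodes, each function $v=\pm e^n-K_1\Theta_\delta$ satisfies $(1+\ell k)v_i<I_hv(y_i)$. It therefore cannot have a positive maximum there. Hence $|e|\le K_1\Theta_\delta$ at all levels.

The choice $\delta=1$ gives the error bound. Passing to the limit at $t=T$ and then letting $\delta\to0$ gives the last assertion.
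\end{proof}

In the rest of the paper, Assumptions~\ref{A1}--\ref{A3} hold and $h=o(\dt)$. The next lemma shows that the boundary closure has no effect at order $\dt$.

\begin{lemma}[Contact inequalities]\label{lem:contact}
Let $\Phi=\Phi_\eps$ be defined near a point with $t<T$. Suppose that
\begin{equation}\label{eq:admissible}
|\Phi|\le C,\qquad \|\Phi(t,\cdot)\|_{C^{1,1}}\le C\eps^{-2},\qquad |\nabla\Phi|\le C\ \text{ on }\Sigma .
\end{equation}
For a sufficiently large constant $K$, the following hold as $\eps\to0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose $e-\Phi-Kh1_\partial$ has value $o(1)$ at a node, and is no larger on the stencil of that node. Then the node is interior, and $\cE^a[\Phi]\ge-o(\eps^2+\bD)$ there for every $a$.
\item Suppose $e-\Phi+Kh1_\partial$ has value $o(1)$ at a node, and is no smaller on its stencil. Then the node is interior, and $\cE^a[\Phi]\le o(\eps^2+\bD)$ there for some $a$.
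\end{enumerate}
\end{lemma}

\begin{proof}
Consider (i). At a boundary node, \eqref{eq:bdry} gives $I_h[e^n](y_i)-e_i^n=O(h)$. By~\eqref{eq:admissible}, the same estimate holds for $\Phi$. The maximum property and~\eqref{eq:weight} would then give $\vartheta Kh\le Ch$, which is false for large $K$.

At an interior node, let $c_\eps=o(1)$ be the value of the maximum. Positivity of the weights gives
\[
\cT^aI_he-e\le\cT^a\Phi-\Phi+c_\eps(\cT^a1-1)+Kh+Ch^2\eps^{-2}.
\]
The last three terms are $o(\eps^2+\bD)$, and~\eqref{eq:int} gives the claim. Part (ii) follows in the same way, using a minimizing control in~\eqref{eq:int}.
\end{proof}

\subsection{Correctors for the overshoot}

The next proposition allows us to replace the cubic term of $\cE^a$ by a multiple of $\bD$.

\begin{proposition}[Overshoot corrector]\label{prop:corrector}
Fix $z_0\in\Sigma$ with $t_0<T$, and fix $c\in\R$ and $\delta>0$. With $\nu,M,\lambda$ evaluated at $z_0$, put
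\[
Z=\frac{\nu D}{2\eps},\qquad M_c=\max_{\theta}\,c\bigl(M+3\lambda^2B_2(\theta)\bigr).
\]
There are functions $\chi_\eps$ on a fixed neighbourhood of $z_0$ that satisfy~\eqref{eq:admissible}, tend uniformly to zero, and obey
\begin{equation}\label{eq:corrector}
\E\chi_\eps(t+\eps^2,\widetilde X)-\chi_\eps(t,x)+c\,\E[DZ^2]\le(M_c+2\delta)\bD
\end{equation}
whenever $(t,x,a,\eps)$ is sufficiently close to $(z_0,a^*(z_0),0)$.
\end{proposition}

\begin{proof}
In this proof $o(1)$ refers to the limit $(t,x,a,\eps)\to(z_0,a^*(z_0),0)$, and $s$ and $\eta$ are frozen at $z_0$. If $s=0$, then $Z=o(1)$ and $M_c=0$, so we take $\chi_\eps=0$. Assume $s\ne0$. Steps 1--3 treat the second case of Definition~\ref{def:span}, where $\lambda=\lambda_0$. Steps 4--5 treat the first case.

\medskip\noindent\textbf{Step 1: Reduction to the half-line.} Put
\[
y=\rho(x)/\eps,\qquad y'=\rho(X)/\eps,\qquad \widetilde y=\rho(\widetilde X)/\eps,\qquad Y=(-y')_+ .
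\]
Taylor's formula gives $y'-y=\eta+o(1)$ and $\E(y'-y)=O(\eps)$. Expanding $\rho$ about $p$ gives
\begin{equation}\label{eq:mirror}
\widetilde y=|y'|+O(\eps Y)
\end{equation}
and $Z=Y(1+o(1))$. We take $\chi_\eps=(2\eps/\nu)\,v(\rho/\eps)$. Since $Y$ is bounded, it suffices to find $v$ with
\begin{equation}\label{eq:halfline}
\E v(\widetilde y)-v(y)+c\,\E Y^3\le(M_c+\delta)\,\E Y .
\end{equation}

\medskip\noindent\textbf{Step 2: Approximate cell problem.} Let $H$ and $\mathcal Z$ be as in Lemma~\ref{lem:moments}, and let $\delta'>0$. We construct an even Schwartz function $v_0$ with
\begin{equation}\label{eq:cell}
|\E v_0(y+\eta)-v_0(y)+cH(y)|\le\delta'(1+|y|)^{-3/2}.
\end{equation}
We use the Fourier cutoff familiar from Wiener's Tauberian theorem. Choose an even $\psi\in C_c^\infty(-1,1)$ equal to one near zero, and define $H^R$ by $\widehat{H^R}=\widehat H\,\psi(\cdot/R)$. The function $H$ is continuous with compact support, and $H^R$ is its convolution with a Schwartz approximate identity. Hence $(1+|y|)^{3/2}|H^R-H|\to0$ uniformly as $R\to\infty$.

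Fix a large $R$. For each of the finitely many $\omega_j\in\mathcal Z\cap[-R,R]$, subtract from $\widehat{H^R}$ the piece $\widehat{H^R}(\omega)\psi(L(\omega-\omega_j))$. Since $\widehat{H^R}(\omega_j)=0$, this piece has $L^1$ norm $O(L^{-2})$, and its second derivative has $L^1$ norm $O(1)$. Its inverse transform is therefore bounded by
\[
C(L+|y|)^{-2}\le CL^{-1/2}(1+|y|)^{-3/2}.
\]
For large $L$ we obtain an even function $H^\circ$ with $|c|\,|H-H^\circ|\le\delta'(1+|y|)^{-3/2}$. Its transform is smooth and has compact support disjoint from $\mathcal Z$. The choice $\widehat v_0=c\widehat{H^\circ}/(1-\E\cos\omega\eta)$ now gives~\eqref{eq:cell}.

By the definition of $M_c$, we have $cH_3-M_cH_1\le cH$. The differences $\E Y^j-H_j(y)$ are $o(1)$ and vanish for large $y$. The function $v_0$ is even, and $v_0'$ decays rapidly. Thus~\eqref{eq:mirror} and~\eqref{eq:cell} give
\begin{equation}\label{eq:v0}
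\E v_0(\widetilde y)-v_0(y)+c\,\E Y^3-M_c\,\E Y\le(\delta'+o(1))(1+y)^{-3/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Absorption of the remainder.} Let $v_1(y)=(y+2+\max|\eta|)^{1/2}$. Taylor's formula gives
\[
\E v_1(y')-v_1(y)\le C\eps(1+y)^{-1/2}-2c_1(1+y)^{-3/2},
\]
where $c_1>0$ depends only on the law of $\eta$. We have $\eps(1+y)=\eps+\rho(x)=o(1)$ and $v_1(\widetilde y)-v_1(y')\le2Y$. Consequently,
\[
\E v_1(\widetilde y)-v_1(y)\le2\,\E Y-c_1(1+y)^{-3/2}.
\]
Take $\delta'=c_1\delta/4$ in~\eqref{eq:v0}. Then $v=v_0+\frac\delta2v_1$ satisfies~\eqref{eq:halfline}. The corresponding corrector satisfies $\chi_\eps=O(\sqrt\eps)$, $\nabla\chi_\eps=O(1)$, and $\nabla^2\chi_\eps=O(1/\eps)$.

\medskip\noindent\textbf{Step 4: Straightening the noise.} Now consider the two-branch case with $\nn\cdot\mu_S(z_0)\ne0$. Here $M_c=cs^2/2$. Since $\sigma$ is transversal to the boundary, the method of characteristics gives a smooth $\varphi$ near $z_0$ with
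\[
\sigma\cdot\nabla\varphi=-\operatorname{sgn}s,\qquad \varphi=0\ \text{ on }\Sigma .
\]
At $z_0$ we have $\nabla\varphi=-\nn/|s|$ and $\varphi_t=0$. Redefine $y,y',\widetilde y,Y$ with $\varphi$ in place of $\rho$, using time $t+\eps^2$ for $y'$ and $\widetilde y$. Because $\xi^2=1$ and $(\sigma\cdot\nabla)(\sigma\cdot\nabla\varphi)=0$,
\[
y'=y+\xi'+\eps(\beta+o(1)),\qquad \xi'=-\xi\operatorname{sgn}s,\qquad
\beta=-\frac{\nn\cdot\mu_S(z_0)}{|s|}\ne0 .
\]
Formula~\eqref{eq:mirror} still holds. Also $Y\le1+C\eps$ and $Z=|s|Y(1+o(1))$. With $\chi_\eps=(2\eps|s|^3/\nu)\,v(\varphi/\eps)$, it suffices to obtain
\begin{equation}\label{eq:halfline2}
\E v(\widetilde y)-v(y)+c\,\E[Y^3-Y/2]\le\delta\,\E Y .
\end{equation}

\medskip\noindent\textbf{Step 5: An oscillating layer of width $\dt^{1/4}$.} For $\omega\in\{2\pi,4\pi,\dots\}$, let $\alpha_\omega$ be the root of $\frac12\alpha_\omega^2+\mathrm i\omega\beta=0$ with positive real part. Then $\re\alpha_\omega\ge b:=\sqrt{2\pi|\beta|}$. Put $E_\omega(y)=\exp((\mathrm i\omega-\alpha_\omega\sqrt\eps)y)$. Since $e^{\mathrm i\omega\xi'}=1$,
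\begin{equation}\label{eq:mode}
\E E_\omega(y')=E_\omega(y)\bigl(1+\eps(\tfrac12\alpha_\omega^2+\mathrm i\omega\beta)+o(\eps)\bigr)
=E_\omega(y)(1+o(\eps)).
\end{equation}
Define
\[
C_\omega=-\frac{\re E_\omega}{2\sqrt\eps\,\re\alpha_\omega},\qquad S_\omega=\tfrac12\operatorname{Im}E_\omega .
\]
We have $E_\omega(Y)-E_\omega(-Y)=2\sinh((\mathrm i\omega-\alpha_\omega\sqrt\eps)Y)$. Together with~\eqref{eq:mirror}, this yields
\begin{align*}
C_\omega(\widetilde y)-C_\omega(y')&=Y\cos\omega Y+O(\sqrt\eps\,Y),\\
S_\omega(\widetilde y)-S_\omega(y')&=\sin\omega Y+O(\sqrt\eps\,Y).
\end{align*}
Fix a large $J$ and set
\[
v_0=-c\sum_{j=1}^J\Bigl(\frac{3C_{2\pi j}}{\pi^2j^2}-\frac{3S_{2\pi j}}{\pi^3j^3}\Bigr).
\]
By~\eqref{eq:Bernoulli} and~\eqref{eq:mode},
\[
\E v_0(\widetilde y)-v_0(y)+c\,\E[Y^3-Y/2]\le\tfrac\delta2\,\E Y+o(1)\sqrt\eps\,e^{-b\sqrt\eps y}.
\]
For $v_1(y)=-e^{-b\sqrt\eps y}/(b\sqrt\eps)$, Taylor's formula and~\eqref{eq:mirror} give
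\[
\E v_1(\widetilde y)-v_1(y)\le3\,\E Y-\tfrac b4\sqrt\eps\,e^{-b\sqrt\eps y}.
\]
Hence $v=v_0+\frac\delta6v_1$ satisfies~\eqref{eq:halfline2}.

Here $\chi_\eps=O(\sqrt\eps)$, and its spatial $C^2$ norm is $O(\eps^{-3/2})$. Finally, $C_\omega'(0)=\frac12$, so $v'(0)$ is bounded. Therefore $\nabla\chi_\eps$ is bounded on $\Sigma$.
\end{proof}

\section{Convergence to the linearized problem}\label{sec:linear}

Define the nonnegative upper semicontinuous functions
\[
J^+=\frac{\lambda^2}{24\nu^2}\max\{Q,-2Q\},\qquad
J^-=\frac{\lambda^2}{24\nu^2}\max\{2Q,-Q\}\qquad\text{on }\Sigma .
\]

\begin{theorem}[Leading error and lattice defect]\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A3}, let $\dt\to0$ with $h=o(\dt)$. Then, for every $z\in[0,T]\times\overline\cO$,
\begin{equation}\label{eq:main}
w(z)-\int_\Sigma J^-d\Lambda_z\le\underline e(z)\le\overline e(z)\le w(z)+\int_\Sigma J^+d\Lambda_z .
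\end{equation}
In particular, expansion~\eqref{eq:expansion} holds if $\Lambda_z(\{\lambda Q\ne0\})=0$ for every $z$.
\end{theorem}

\begin{proof}
We combine half-relaxed limits~\cite{BS} with the perturbed test function method of Evans~\cite{Evans}.

\medskip\noindent\textbf{Step 1: Subsolution inequality.} Let $\phi$ be smooth, and let $\overline e-\phi$ have a strict local maximum zero at $z_0\in\Sigma$, with $t_0<T$. Put $c=-Q(z_0)/(6\nu(z_0)^2)$. At $z_0$,
\[
G+J^+=-\cB u_t+M_c,\qquad G-J^-=-\cB u_t-M_{-c}.
\]
Take $\chi_\eps$ from Proposition~\ref{prop:corrector} and let $\Phi=\phi+\chi_\eps$. The perturbation $\chi_\eps+Kh1_\partial$ tends uniformly to zero. Along a subsequence, there are therefore nodes tending to $z_0$ at which Lemma~\ref{lem:contact}(i) applies.

At each of these nodes use the control $a^*$, for which $\Gamma=0$. Since $\chi_\eps\to0$, the discount and attenuation factors change $\E\chi_\eps$ only by $o(\eps^2+\bD)$. The cubic term of $\cE^a$ equals $c\,\E[DZ^2]+o(\bD)$. Thus~\eqref{eq:smooth} and~\eqref{eq:corrector} give
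\[
0\le\eps^2(\cP^*\phi+F^*)(z_0)+\bD\,(G+J^+-\cB\phi+2\delta)(z_0)+o(\eps^2+\bD).
\]
The two coefficients cannot both be negative. As $\delta$ is arbitrary,
\[
\min\{-\cP^*\phi-F^*,\ \cB\phi-G-J^+\}(z_0)\le0 .
\]
At an interior contact point we have $D=0$. The same argument with $\chi_\eps=0$ gives $-\cP^*\phi\le F^*$.

\medskip\noindent\textbf{Step 2: Supersolution inequality.} Let $\underline e-\phi$ have a strict local minimum zero at $z_0\in\Sigma$, with $t_0<T$. Take the corrector for $-c$, and let $\Phi=\phi-\chi_\eps$. Lemma~\ref{lem:contact}(ii) gives nodes $z_\eps\to z_0$ and controls $a_\eps$ with $\cE^{a_\eps}[\Phi]\le o(\eps^2+\bD)$.

Every term of $\cE^a[\Phi]$ except $\Gamma$ tends to zero, with $\cT^a\Phi-\Phi$ counted as one term, uniformly in $a$. Hence $\Gamma(z_\eps,a_\eps)\to0$, and Assumption~\ref{A3} gives $a_\eps\to a^*(z_0)$. Proposition~\ref{prop:corrector} therefore applies to these controls. Dropping $\Gamma\ge0$, we obtain
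\[
0\ge\eps^2(\cP^*\phi+F^*)(z_0)+\bD\,(G-J^--\cB\phi-2\delta)(z_0)+o(\eps^2+\bD).
\]
This gives the supersolution inequality with boundary datum $G-J^-$. Interior points are treated with $\chi_\eps=0$.

\medskip\noindent\textbf{Step 3: Comparison.} Choose continuous functions $J_l$ decreasing pointwise to $J^+$. By Step~1 and Theorem~\ref{thm:first}, $\overline e$ is a subsolution of~\eqref{eq:linear} with datum $G+J_l$. Hence $\overline e(z)\le w(z)+\int J_l\,d\Lambda_z$, and monotone convergence gives the upper bound. The lower bound follows likewise from Step~2. If both integrals vanish for every $z$, the half-relaxed limits equal $w$, and the convergence is uniform.
\end{proof}

\begin{corollary}[Validity of the expansion]\label{cor:cases}
Under the hypotheses of Theorem~\ref{thm:main}, expansion~\eqref{eq:expansion} holds in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
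\item $\xi=R\xi^0$, where $\xi^0$ is a Rademacher vector and $R$ is independent of it and uniform on $\{\sqrt{2/3},\sqrt{4/3}\}$.
\item We are in the two-branch case, and $\nn\cdot\mu_S\ne0$ at every point of $\Sigma$ where $\nn\cdot\sigma\ne0$.
\item We are in the two-branch case with $N=2$ and $\sigma=\sigma(x)$. The condition in \textup{(b)} fails only over finitely many points of $\partial\cO$, and $\gamma$ is not parallel to $\sigma$ at any of them.
\item $\xi$ is Rademacher, $m=N\ge2$, $\sigma^*$ is constant and invertible, and $\mu^*,r^*$ are smooth. The Gauss--Kronecker curvature of $\partial\cO$ is nonzero almost everywhere.
\end{enumerate}
In each case, the solutions computed on the same mesh with steps $\dt/2$ and $\dt$ satisfy $2U^{\dt/2}-U^{\dt}=u+o(\dt)$, uniformly over their common nodes.
\end{corollary}

\begin{proof}
\textbf{Cases (a) and (b).} In (a), a nonzero normal step takes two values in the ratio $\sqrt2$. Thus $\lambda\equiv0$ in both cases.

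\medskip\noindent\textbf{Case (c).} Let $x_0$ be one of the exceptional points. Then $\nn\cdot\sigma(x_0)\ne0$. Near $x_0$ choose a smooth $q$ with $\sigma\cdot\nabla q=0$, $q(x_0)=0$, and $\gamma\cdot\nabla q\ge1$. For small $d$, let $0\le\zeta\le1$ be a cutoff supported in $B(x_0,d)$ with $\zeta(x_0)=1$. Put
\[
\psi_1=\delta\zeta\arctan(q/\delta),\qquad \psi_2=-Kd^2e^{-\rho/d}.
\]
We have $\cP^*=\partial_t+\frac12(\sigma\cdot\nabla)^2+\mu_S\cdot\nabla-r^*$. It follows that
\begin{align*}
\cP^*\psi_1&\le C\zeta+C_d\delta,&
\cB\psi_1&\ge\zeta(1+q^2/\delta^2)^{-1}-C_d\delta,\\
\cP^*\psi_2&\le-\tfrac K2e^{-\rho/d}(\sigma\cdot\nabla\rho)^2+CKd,&
\cB\psi_2&\ge-CKd .
\end{align*}
Choose $K$, independently of $d$, so that the negative term absorbs $C\zeta$. Then take $\delta$ small in terms of $d$.

With $\Theta_1$ from~\eqref{eq:Theta} and a large constant $C'$, the function $\psi=\psi_1+\psi_2+C'd(1+\Theta_1)$ is nonnegative. It satisfies $\cP^*\psi\le0$ and $\cB\psi\ge0$, with $\cB\psi\ge1$ over $x_0$. Comparison gives
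\[
\Lambda_z([0,T]\times\{x_0\})\le\int\cB\psi\,d\Lambda_z\le\psi(z)\le Cd .
\]
Letting $d\to0$ shows that this set is null.

\medskip\noindent\textbf{Case (d).} If $\lambda>0$, changing one sign in $\xi$ shows that $2s_l\in\lambda\Z$ for every $l$. Hence $\nn$ belongs to a fixed countable set. The Gauss map is locally injective where the curvature is nonzero, so $\{\lambda>0\}$ is null for $dt\,dS$.

It remains to see that $\Lambda_z\ll dt\,dS$. A uniformly parabolic oblique derivative problem with smooth coefficients on a smooth bounded domain has an integrable Poisson kernel~\cite[Chapter~VI]{GaMe}. This kernel represents the solution for smooth boundary data vanishing near $t=T$. That proves absolute continuity on $\{t<T\}$. If $0\le G'\le1$ vanishes for $t\le t'$, comparison gives $\int G'd\Lambda_z\le\sup_{t\ge t'}\Theta_\delta$. Letting $t'\to T$ and then $\delta\to0$ shows that $\{t=T\}$ carries no mass.

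\medskip
The assertion about extrapolation follows from~\eqref{eq:expansion}.
\end{proof}

Variant (a) has $2^{m+1}$ equally likely branches and the same Robin weights. It is therefore still monotone and positivity preserving.

\section{Convergence to the phase equation}\label{sec:phase}

\subsection{The resonant problem}

Let $\cO=(0,1)$, $\gamma=\nn$, $\sigma=1$, $\xi=\pm1$, $\mu=a$, and $r=0$, and let $k\ge0$ be constant. Assume that
\begin{equation}\label{eq:model}
A=[-1,1],\qquad \Gamma(t,x,a)=\frac{a^2}{2\kappa},\qquad\kappa>0 .
\end{equation}
We include the linear problem $A=\{0\}$, $\Gamma=0$ as the case $\kappa=0$. Every smooth $u$ arises in this way for suitable $f,g,\Psi$. Here $a^*=0$, $\lambda=1$, and $G=-\cB u_t-Q/12$.

The following scaling motivates the result. Under the optimal control, an interior step preserves the \emph{phase} $\theta=x/\eps\in\TT:=\R/\Z$. A drift $a=\eps\alpha$ moves the phase at speed $\alpha$ and costs $\dt\,\alpha^2/(2\kappa)$ per unit time. This cost has the same order as the overshoot error, so the discrete controller can profit from steering the phase.

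We unfold the interval by the map $\langle x\rangle=\operatorname{dist}(x,2\Z)$. The mesh, the error $e$, and $F^*$ are extended to $\R$ through this map. For $\tau\in\TT$ and $j\in\Z$, put
\[
G_j(t,\theta)=G(t,\langle j\rangle)-\tfrac12Q(t,\langle j\rangle)B_2(\theta-j\tau).
\]
Write $[W_x]$ for the right derivative minus the left derivative. The \emph{phase equation} on $[0,T]\times\R\times\TT$ is
\begin{equation}\label{eq:phase}
\begin{cases}
-W_t-\frac12W_{xx}+\frac\kappa2W_\theta^2=F^*,&x\notin\Z,\\[2pt]
-\frac12[W_x]+kW=G_j,&x=j\in\Z,\\[2pt]
W(t,x+2,\theta+2\tau)=W(t,x,\theta),\\[2pt]
W(T,\cdot,\cdot)=0 .
\end{cases}
\end{equation}
The condition at the integers is relaxed as for Kirchhoff junctions~\cite{LS}.

\begin{definition}[Viscosity solution of the phase equation]
A test function is a continuous function that is smooth on each closed strip $j\le x\le j+1$. Let $W$ be bounded and upper semicontinuous, with the stated periodicity and $W(T)\le0$. It is a \emph{subsolution} if the following holds whenever a test function $\phi$ touches it from above at a point with $t<T$.
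\begin{itemize}
\item If $x\notin\Z$, then $\phi$ satisfies the first line of~\eqref{eq:phase} with $\le$.
\item If $x\in\Z$, then $\phi$ satisfies with $\le$ either the second line or one of the two one-sided versions of the first line.
\end{itemize}
Supersolutions are defined symmetrically. A solution is a continuous function that is both.
\end{definition}

\subsection{Comparison and convergence}

\begin{proposition}[Comparison principle]\label{prop:comparison}
If $W_1$ is a subsolution and $W_2$ is a supersolution of~\eqref{eq:phase}, then $W_1\le W_2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Removal of the junctions.} We use a version of the classical change to natural scale. Let $b$ be the $1$-periodic function equal to $x(1-x)$ on $[0,1]$. Put $\zeta=1+kb$ and $y(x)=\int_0^x\zeta^{-2}$.

Given $\delta>0$, choose a smooth $\cG(t,x,\theta)$ with the periodicity in~\eqref{eq:phase}. We require that it be independent of $x$ near each integer and that $|\cG(t,j,\theta)-G_j(t,\theta)|<\delta$. Regard
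\[
V_1=\frac{W_1+b(\cG+\delta)}\zeta,\qquad V_2=\frac{W_2+b(\cG-\delta)}\zeta
\]
as functions of $(t,y,\theta)$.

If a smooth $\psi$ touches $V_1$ from above, then $\phi=\zeta\psi-b(\cG+\delta)$ touches $W_1$ from above. Since $y$ is $C^1$ and $[b']=2$, at $x=j$ we have
\[
-\tfrac12[\phi_x]+k\phi=\cG+\delta>G_j .
\]
So the differential inequality must hold there as well. Away from the integers,
\[
\phi_{xx}=\zeta^{-3}\psi_{yy}-2k\psi-(b\cG)_{xx}+2\delta,
\]
and this expression extends continuously across them. Thus $V_1$ is an ordinary viscosity subsolution of
\begin{equation}\label{eq:V}
-V_t-\frac{V_{yy}}{2\zeta^4}+\frac k\zeta V+\frac\kappa{2\zeta}(\zeta V_\theta-b\cG_\theta)^2-\widetilde F=\delta,
\end{equation}
where $\widetilde F=\zeta^{-1}(F^*-b\cG_t-\frac12(b\cG)_{xx})$ is continuous. Likewise, $V_2$ is a supersolution with right side $-\delta$. At $t=T$ we have $V_1-V_2\le\delta/2$.

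\medskip\noindent\textbf{Step 2: Doubling of variables.} Suppose that $\sup(V_1-V_2-3\delta(T-t))>\delta$. Lift $\theta$ to $\R$ and maximize
\[
V_1(t,y,\theta)-V_2(t',y',\theta')-3\delta(T-t)
-\frac{|t-t'|^2+|y-y'|^2}{d_1}-\frac{|\theta-\theta'|^2}{d_2}.
\]
The maximum exists by periodicity. For small $d_1,d_2$ it has $t,t'<T$ and $V_1>V_2$. Apply the theorem of sums~\cite[Theorem~3.2]{CIL} and subtract the two inequalities.

First let $d_1\to0$. The second-order terms contribute at most $C|y-y'|^2/d_1+o(1)\to0$, because $\zeta^{-2}$ is Lipschitz. The common phase derivative $p=2(\theta-\theta')/d_2$ remains bounded in this limit. The quadratic terms then differ by at most $C(1+|p|)|\theta-\theta'|$, which tends to zero as $d_2\to0$. So does the difference of the values of $\widetilde F$. We obtain $3\delta\le2\delta$, a contradiction.

Hence $W_1-W_2\le\zeta(V_1-V_2)\le(1+k)(1+3T)\delta$, and we let $\delta\to0$.
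\end{proof}

\begin{theorem}[Leading error at resonance]\label{thm:phase}
In the setting of this section, let $\dt\to0$ with $h=o(\dt)$ and $\dt^{-1/2}\to\tau$ in $\TT$. Then~\eqref{eq:phase} has a unique solution $W$, and
\[
\max_{n,i}\Bigl|U_i^n-u(t_n,x_i)-\dt\,W\Bigl(t_n,x_i,\frac{x_i}{\sqrt{\dt}}\Bigr)\Bigr|=o(\dt).
\]
\end{theorem}

Every sequence of time steps has a subsequence along which such a $\tau$ exists.

\begin{proof}
Let $\overline W$ and $\underline W$ be the half-relaxed limits of the unfolded error as $(t_n,x_i,x_i/\eps)\to(t,x,\theta)$ in $[0,T]\times\R\times\TT$. Every point is approached by nodes, since $h/\eps\to0$. By Theorem~\ref{thm:first}, the limits are bounded and vanish at $t=T$. They have the required periodicity because $e$ is $2$-periodic and $2/\eps\to2\tau$.

\medskip\noindent\textbf{Step 1: Perturbed test function.} Let $\phi$ touch $\overline W$ strictly from above, or $\underline W$ strictly from below, at $(t_0,j,\theta_0)$ with $t_0<T$. With $Q_0=Q(t_0,\langle j\rangle)$, put
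\[
\Phi(t,x)=\phi(t,x,x/\eps)-\frac\eps3Q_0B_3\Bigl(\frac{|x-j|}\eps\Bigr).
\]
In the unfolded scheme, a branch ends at $X=x+\eps^2a+\eps\xi$. On reflected intervals we have replaced $a$ by $-a$, which leaves $\Gamma$ unchanged. If the branch crosses $j$, put $Y=|X-j|/\eps$, and otherwise put $Y=0$. Then $D=2\eps Y$ and $Y\le1+\eps$. Across a stencil the phase changes by $O(\eps+h/\eps)$, so stencils are also local in $(t,x,\theta)$.

Lemma~\ref{lem:contact} remains valid for this $\Phi$. Its $C^{1,1}$ norm on each side of $j$ is $O(\eps^{-2})$, and $j$ is a node. The gradient bound was used only in the boundary equation. Since $e$ is even about $j$, that equation may be written with the mean of the interpolated values at $j\pm\ell$. For $\Phi$, this mean differs from $\Phi(t,j)$ by $\frac\ell2[\Phi_x]+O(h^2/\eps^2)$. This is $O(h)$, because $\phi_\theta$ is continuous across $x=j$.

\medskip\noindent\textbf{Step 2: One-step expansion.} Consider contact nodes converging to $(t_0,j,\theta_0)$, say with $x>j$. The other side is symmetric. Let $\phi^+$ be a smooth extension of $\phi|_{x\ge j}$, and put
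\[
\Phi^+=\phi^+(t,x,x/\eps)-\tfrac\eps3Q_0B_3((x-j)/\eps).
\]
Since $X/\eps=x/\eps+\eps a$ in $\TT$, Taylor expansion gives
\[
\E\Phi^+(t+\eps^2,X)-\Phi^+(t,x)
=\eps^2(\phi_t^++\tfrac12\phi_{xx}^+)+\eps a\phi_\theta^++O(\eps^3+\eps^2|a|).
\]
On a crossing branch, oddness of $B_3$ gives
\[
(e^{-kD}\Phi-\Phi^+)(t+\eps^2,X)=D\bigl(\tfrac12[\phi_x]-k\phi+o(1)\bigr)-\tfrac{2\eps}3Q_0B_3(Y).
\]
The cubic term of $\cE^a$ on this branch is $-\frac\eps3Q_0Y^3+o(D)$. By~\eqref{eq:Bernoulli},
\[
-\tfrac\eps3Q_0\bigl(Y^3+2B_3(Y)\bigr)=-DQ_0\bigl(\tfrac1{12}+\tfrac12B_2(Y)\bigr)+o(D).
\]
Moreover, $Y\to-(\theta_0-j\tau)$ in $\TT$, the function $B_2$ is even, and $F=F^*+O(|a|)$. Collecting terms, we find, uniformly in $a$,
\begin{equation}\label{eq:onestep}
\begin{aligned}
\cE^a[\Phi]={}&\Gamma+\eps a(\phi_\theta+o(1))
+\eps^2\bigl(\phi_t+\tfrac12\phi_{xx}^++F^*+o(1)\bigr)\\
&+\bD\bigl(\tfrac12[\phi_x]-k\phi+G_j+o(1)\bigr).
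\end{aligned}
\end{equation}
The coefficients are evaluated at $(t_0,j,\theta_0)$.

\medskip\noindent\textbf{Step 3: Passage to the limit.} By~\eqref{eq:model}, the first two terms of~\eqref{eq:onestep} sum to at least $-\eps^2(\frac\kappa2\phi_\theta^2+o(1))$. This value is attained, up to $o(\eps^2)$, at $a=-\kappa\eps\phi_\theta$.

At a maximum, use this control in Lemma~\ref{lem:contact}(i). The numbers
\[
\phi_t+\tfrac12\phi_{xx}^+-\tfrac\kappa2\phi_\theta^2+F^*
\qquad\text{and}\qquad \tfrac12[\phi_x]-k\phi+G_j
\]
then cannot both be negative. At a minimum, Lemma~\ref{lem:contact}(ii) and the lower bound show that they cannot both be positive. At contact points with $x\notin\Z$, the same calculation applies with $D=0$ and without the $B_3$ term.

Thus $\overline W$ is a subsolution and $\underline W$ is a supersolution. By Proposition~\ref{prop:comparison} they coincide. This gives existence, uniqueness, and uniform convergence.
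\end{proof}

\begin{corollary}[Failure of linearization]\label{cor:failure}
In the setting of Theorem~\ref{thm:phase}, assume that $Q\not\equiv0$ on $\Sigma$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The restriction of $W$ to $0\le x\le1$ depends on $\theta$. Hence~\eqref{eq:expansion} fails for every choice of continuous coefficient.
\item The interpolated scaled error converges weakly-$*$ in $L^\infty$ to $W_{\rm av}=\int_\TT W\,d\theta$. If $\kappa>0$, then $W_{\rm av}$ is not a distributional solution of $-v_t-\frac12v_{xx}=F^*$ in $(0,T)\times(0,1)$.
\item If $\kappa=0$ and $\tau=0$, then $W(t,x,\theta)=w[G-\frac12QB_2(\theta)](t,\langle x\rangle)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Evenness of $e$ gives $W(t,-x,-\theta)=W(t,x,\theta)$. If the restriction were independent of $\theta$, this symmetry and periodicity would give $W=v(t,\langle x\rangle)$. Testing with functions of $(t,\langle x\rangle)$ shows that, for every $\theta$, the function $v$ solves~\eqref{eq:linear} with data $G_0(\cdot,\theta)$ and $G_1(\cdot,\theta)$ at the two endpoints.

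Take the difference for two phases. By Proposition~\ref{prop:linear}, the zero function solves the problem with zero source and with the difference of the two boundary data. Since $Q\not\equiv0$, we can choose the phases so that this difference is positive at a boundary point with $t<T$. At that point $\phi=\rho^2-\delta\rho$ touches zero from below, while $-\phi_t-\frac12\phi_{xx}=-1$ and $\cB\phi=\delta$. For small $\delta$, this contradicts the supersolution property.

(ii) The weak convergence follows from Theorem~\ref{thm:phase} and the continuity of $W$. For every $\alpha\in\R$ we have $\frac\kappa2p^2\ge\alpha p-\frac{\alpha^2}{2\kappa}$. Therefore, in $(0,T)\times(0,1)\times\TT$,
\begin{equation}\label{eq:measure}
\mathfrak m:=F^*+W_t+\tfrac12W_{xx}\ge\alpha W_\theta-\frac{\alpha^2}{2\kappa}
\end{equation}
in the viscosity sense. A continuous viscosity subsolution of a linear degenerate elliptic equation with constant coefficients and continuous source is a distributional subsolution~\cite{Ishii}. Thus~\eqref{eq:measure} holds in distributions.

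Taking $\alpha=0$ shows that $\mathfrak m$ is a nonnegative measure. If $W_{\rm av}$ solved the linearized equation, the projection of $\mathfrak m$ to $(t,x)$ would vanish, and so would $\mathfrak m$. Dividing~\eqref{eq:measure} by $|\alpha|$ and letting $\alpha\to0$ from both sides would then give $W_\theta=0$. This contradicts (i).

(iii) The stated function is continuous and solves the equation away from the integers. Suppose $\phi$ touches it at $(t_0,j,\theta_0)$. Then
\[
\tfrac12\bigl(\phi(t,j+\rho,\theta_0)+\phi(t,j-\rho,\theta_0)\bigr)
\]
touches $w[G-\frac12QB_2(\theta_0)]$ from the same side at the corresponding endpoint. Its outward derivative is $-\frac12[\phi_x]$, and its second derivative is the mean of the one-sided second derivatives of $\phi$. The relaxed Robin condition therefore implies the relaxed junction condition. Uniqueness completes the proof.
\end{proof}

\section{An example with a constant solution}\label{sec:example}

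In the setting of Section~\ref{sec:phase}, take $T=1$, $k>0$, $g=k$, and $\Psi=1$. Let $f=a^2/(2\kappa)$, or $f=0$ in the linear case. Then
\[
u\equiv1,\qquad F=0,\qquad Q=k^3,\qquad w(z)=-\frac{k^3}{12}\Lambda_z(\Sigma).
\]
The function $w$ is not identically zero, by the test function used in Corollary~\ref{cor:failure}(i). The entire error comes from the two Robin weights, since
\[
e^{-kD}+kDe^{-kD/2}=1-\tfrac1{24}(kD)^3+O(D^4).
\]

\paragraph{The linear problem.} Let $\kappa=0$ and let $N_T$ run through the squares, so that $\tau=0$. Corollary~\ref{cor:failure}(iii) gives, uniformly,
\[
U_i^n=1+\dt\,\Bigl(1+6B_2\bigl(x_i/\sqrt{\dt}\bigr)\Bigr)w(t_n,x_i)+o(\dt).
\]
The factor $1+6B_2$ ranges over $[\frac12,2]$, so $\overline e=w/2$ and $\underline e=2w$. Here $J^+=k^3/24$ and $J^-=k^3/12$. Both outer inequalities in~\eqref{eq:main} are therefore equalities.

\paragraph{The controlled problem.} For $\kappa>0$, the exact solution, the optimal control, and the linearized problem are the same as before. Nevertheless, by Corollary~\ref{cor:failure}(ii), no weak limit of $(U-1)/\dt$ solves the backward heat equation. With the two branch lengths of Corollary~\ref{cor:cases}(a), the same problem has a uniform expansion whose coefficient does solve that equation.

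\section{Conclusion}\label{sec:conclusion}

For $C^4$ solutions and uncontrolled Robin data, the scheme of~\cite{XY} is first order in time. Under Assumption~\ref{A3} and $h=o(\dt)$, its leading error solves the linearized problem whenever the resonant part of the boundary carries no local time. Corollary~\ref{cor:cases} gives conditions on the curvature, the drift, or the branch lengths that ensure this. In the resonant problems of Section~\ref{sec:phase}, the phase survives in the limit and becomes a second controlled state.

Theorem~\ref{thm:first} applies to the continuous-control problems in Experiments~1 and~2 of~\cite{XY}. It gives $O(h)$ for $\dt\asymp h$, in agreement with the orders reported there. Theorem~\ref{thm:main} does not cover those experiments, because their optimal control is not unique at the origin. We have not obtained a rate for the remainder $o(\dt)$, treated controlled reflection, or identified the resonant limit in higher dimensions.

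\end{document}
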